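# Exclusive content provision with many heterogeneous content providers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how any number of heterogeneous content providers choose between exclusive and non-exclusive contracts when they Nash bargain with two symmetric Hotelling platforms. The market is covered, both platforms stay active, and consumers have a symmetric density $f$ with $f^{-1/2}$ convex. When the value of content is submodular, the set of providers for which exclusivity survives iterated dominance weakly expands as marginal content values rise and as horizontal differentiation, upstream advertising revenue, and upstream bargaining power fall. Yoon (2025) obtained such comparative statics for two identical providers and uniformly distributed consumers. We identify a condition that is sufficient for this monotonicity and necessary for it to hold at all advertising rates and bargaining weights. Submodularity is exactly what guarantees the condition for all such densities and all transport costs. For identical providers, the smallest and largest numbers of exclusive contracts in pure strategy equilibrium are monotone even without submodularity. We also treat platform advertising and, for an explicit range of parameters, multi-homing consumers.

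## 1. Introduction

A video platform assembles its catalog from many suppliers, and these suppliers have little in common. A sports league earns much of its income from advertising and negotiates from strength, whereas a small studio may have neither advantage. Their decisions are nonetheless linked, because each exclusive contract changes the audience and the profit that the platforms can offer to everyone else.

Yoon (2025) studied this link with two identical content providers, two platforms, and consumers spread uniformly on a Hotelling line. The main finding there is that exclusive contracts are easier to sustain when content is more valuable, platforms are less differentiated, upstream advertising is less important, and providers have less bargaining power. This paper determines how far that finding extends. We keep Yoon's bargaining protocol and the covered market with two symmetric, active platforms. We allow any number of providers, each with its own advertising rate and bargaining weight, and any strictly increasing valuation of content bundles. Consumers may have any symmetric density $f$ with $f^{-1/2}$ convex, which includes every symmetric log-concave density.

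We begin with two facts. Each provider acts as if it maximized the sum of the platforms' subscription profits plus a multiple of its own audience. Moreover, this sum of profits is strictly convex in the quality gap between the platforms. These facts yield all pure strategy equilibria when every provider has at least half of the bargaining power. They also yield our main result, Theorem 1, which allows any positive bargaining weights. If content values are submodular, that is, if marginal values diminish, then each of the four changes above weakly enlarges the set of providers for which exclusivity survives iterated dominance. The conclusion holds provider by provider, and it holds even when the change concerns only a rival.

We then ask what is needed for this conclusion. Theorem 2 gives the exact condition under which the conclusion about bargaining power holds at all advertising rates and bargaining weights. In particular, for every valuation that is not submodular, there is a market in which weakening some providers makes another provider abandon exclusivity. Theorem 3 shows what remains true for arbitrary complementarities. With identical providers, the smallest and largest numbers of exclusive contracts in pure strategy equilibrium are always monotone. Its special case with two providers and a uniform density is Yoon's result, apart from boundary values of the parameters.

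We also take up the two extensions that Yoon left for future work. For submodular values, the monotonicity in Theorem 1 holds with multi-homing, in a range of parameters where some but not all consumers buy both subscriptions. With single-homing, advertising revenue earned by the platforms acts like content value, so it works in the opposite direction from upstream advertising revenue. Finally, we extend Yoon's result for two identical vertically integrated firms to our class of densities.

The literature on exclusive content mostly considers one provider. Armstrong (1999) found that lump-sum fees lead to exclusivity, Stennek (2014) studied bargaining with upstream advertising, and Weeds (2016) and D'Annunzio (2017) studied vertical integration. Carroni *et al.* (2024) considered one superstar provider and a fringe, and Lu (2022) considered one provider facing consumers who may multi-home. Hagiu and Lee (2011) have a continuum of providers, none of which affects platform competition on its own. Martimort and Pouyet (2024) showed that a convexity property of downstream profits makes it best for the industry to allocate rights to the dominant firm. The importance of convexity is therefore known. Our Lemma 1 establishes it for the symmetric densities that satisfy the concavity condition used by Caplin and Nalebuff (1991) for the existence of price equilibrium.

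Yoon's protocol combines the bilateral bargaining of Horn and Wolinsky (1988) with a threat of replacement as in Ho and Lee (2019). The idea that a weak bargainer gains by restricting the number of its partners appears in Chambolle and Molina (2023), and Yuan (2025) estimated that exclusive contracts benefit weak studios in video streaming. Our arguments about extreme equilibria and iterated dominance follow the methods of Topkis (1979) and Milgrom and Roberts (1990), although we give direct proofs.

Section 2 treats independent firms and contains the main results. Section 3 introduces multi-homing and platform advertising, Section 4 treats two integrated firms, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Many independent content providers

There is a set $I$ of $n\ge1$ content providers, and there are two platforms, $d=1,2$. All costs are zero or sunk. For $X\subseteq I$, we write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$.

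A platform that carries the content of the providers in $S$ gives its subscribers gross utility $v+V(S)$. We assume that $V(\emptyset)=0$ and that every *marginal value* $V(S+i)-V(S)$, $i\notin S$, is positive. The function $V$ is *submodular* if the marginal values are nonincreasing in $S$. A set function is *supermodular* if its marginal values are nondecreasing.

Provider $i$ earns advertising revenue $r_i\ge0$ per consumer reached and has bargaining weight $\lambda_i\in(0,1]$. The providers simultaneously choose among E1 (exclusive supply to platform 1), E2 (exclusive supply to platform 2), and N (supply to both). Lump-sum fees are then negotiated, and finally the platforms set their subscription charges.

Let $X_d$ be the set of providers that are exclusive to platform $d$, and define
$$G(X)=V(I)-V(I\setminus X).$$
The function $G$ is strictly increasing, with $G(\emptyset)=0$. The quality advantage of platform 1 is
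$$\Delta=V(I\setminus X_2)-V(I\setminus X_1)=G(X_1)-G(X_2).$$

### 2-1. The downstream market: convexity of the platforms' profit

A unit mass of consumers is distributed on $[0,1]$ with distribution function $F$ and density $f$. Every consumer subscribes to exactly one platform. Consumer $x$ bears the transport cost $tx$ at platform 1 and $t(1-x)$ at platform 2, where $t>0$, and pays the charge $p_d\ge0$.

We assume throughout that $f$ is *admissible*: on $(0,1)$ it is positive and symmetric about $1/2$, and $f^{-1/2}$ is convex. Such a density is continuous on $(0,1)$ and single-peaked, but it need not be differentiable. Symmetric log-concave densities are admissible because $f^{-1/2}=\exp(-\frac12\log f)$.

Write $f(1)$ for the limit of $f$ at 1. To keep both platforms active, we assume
$$V(I)<t\bar\delta,\qquad\text{where }\ \bar\delta=1+\frac{2}{f(1)}.\tag{1}$$
This is no restriction when $f(1)=0$.

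Yoon's model has two identical providers, a uniform density, $V(\{i\})=\alpha$, and $V(I)=\alpha+\beta$. Then (1) is Yoon's assumption $\alpha+\beta<3t$. We leave out the boundary cases in which $\alpha$, $\beta$, or $\lambda$ is zero.

Equilibrium prices have no closed form in general. Appendix A proves the following properties, which are all that we need.

**Lemma 1.** *For $|\Delta|<t\bar\delta$, the pricing game has a unique pure strategy equilibrium. The sum of the platforms' subscription profits and the market share of platform 2 are, respectively,*
$$\Pi(\Delta)=tP(\Delta/t)\quad\text{and}\quad L(\Delta)=\ell(\Delta/t),$$
*where $P$ and $\ell$ depend only on $f$. The function $P$ is even and strictly convex. The function $\ell$ is continuous and strictly decreasing, takes values in $(0,1)$, and satisfies $\ell(-\delta)=1-\ell(\delta)$.*

For the uniform density, $\Pi(\Delta)=t+\Delta^2/(9t)$ and $L(\Delta)=1/2-\Delta/(6t)$.

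### 2-2. The upstream market: the choice of contracts

#### 2-2-1. The objective of a provider

Fees are determined as in Yoon (2025). If the negotiation between provider $i$ and a platform fails, then $i$ supplies only the other platform, and the contracts of the other providers stay in place. The Nash bargaining fee is
$$\lambda_i\cdot(\text{gain of the platform})-(1-\lambda_i)\cdot(\text{gain of the provider}),\tag{2}$$
where the two gains are measured in subscription profit and advertising revenue, respectively. Like Yoon, we use (2) to define the payoffs at every strategy profile and impose no further participation constraint.

Fix the strategies of the other providers and drop the index $i$. For $s\in\{\mathrm{E1},\mathrm{E2},\mathrm N\}$, let $\pi_d(s)$ be the subscription profit of platform $d$ and let $R(s)$ be the provider's audience, so that $R(\mathrm N)=1$. By (2), the provider's payoffs are
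$$u(\mathrm{E1})=rR(\mathrm{E1})+\lambda[\pi_1(\mathrm{E1})-\pi_1(\mathrm{E2})]-(1-\lambda)r[R(\mathrm{E1})-R(\mathrm{E2})],$$
the symmetric expression for E2, and
$$\begin{aligned}u(\mathrm N)=r&+\lambda[\pi_1(\mathrm N)-\pi_1(\mathrm{E2})]-(1-\lambda)r[1-R(\mathrm{E2})]\\&+\lambda[\pi_2(\mathrm N)-\pi_2(\mathrm{E1})]-(1-\lambda)r[1-R(\mathrm{E1})].\end{aligned}$$
Set $K=(1-\lambda)r[R(\mathrm{E1})+R(\mathrm{E2})]-\lambda[\pi_1(\mathrm{E2})+\pi_2(\mathrm{E1})]$. Collecting terms shows that, for each of the three strategies,
$$u(s)=K+\lambda[\pi_1(s)+\pi_2(s)]+(2\lambda-1)rR(s).$$
Since $K$ does not depend on $s$, we have proved the following.

**Lemma 2.** *Up to a positive constant factor and a term that does not depend on its own strategy, the payoff of provider $i$ is*
$$U_i=\pi_1+\pi_2-\theta_i(1-R_i),\qquad\text{where }\ \theta_i=\Big(2-\frac1{\lambda_i}\Big)r_i .$$

Advertising and bargaining power thus matter only through $\theta_i$, the effective cost of losing a viewer. The lost audience $1-R_i$ is $L(\Delta)$ under E1, $L(-\Delta)$ under E2, and zero under N. The derivation of Lemma 2 does not use the form of downstream competition.

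#### 2-2-2. The equilibrium contracts

Suppose that the other providers' exclusive sets are $X_1$ and $X_2$. The gain in $U_i$ from choosing E1 instead of N is
$$\begin{aligned}D_i(X_1,X_2)={}&\Pi\big(G(X_1+i)-G(X_2)\big)-\Pi\big(G(X_1)-G(X_2)\big)\\&-\theta_iL\big(G(X_1+i)-G(X_2)\big).\end{aligned}$$
The gain from choosing E2 instead of N is $D_i(X_2,X_1)$. For any $X\subseteq I$, define the *threshold*
$$\tau_i(X)=\frac{\Pi(G(X+i))-\Pi(G(X-i))}{L(G(X+i))}>0 .$$
It does not depend on whether $i$ belongs to $X$.

We make four observations. First, $D_i(X,\emptyset)=L(G(X+i))\,[\tau_i(X)-\theta_i]$.

Second, a nonempty $X_2$ shifts all the arguments in $D_i$ to the left by $G(X_2)>0$. This strictly lowers the increment of the strictly convex function $\Pi$, and it raises $L$.

Third, let $X_1=X$ and $X_2=\emptyset$. Then E1 produces the gap $\Delta_1=G(X+i)$ and E2 produces the gap $\Delta_2=G(X)-G(\{i\})$. Both $G(X)$ and $G(\{i\})$ lie in $[0,\Delta_1]$, so $|\Delta_2|\le\Delta_1$. Hence $\Pi(\Delta_2)\le\Pi(\Delta_1)$ and $L(-\Delta_2)\ge L(\Delta_1)$.

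Fourth, against any pure profile, the gap under N lies strictly between the gaps under E2 and E1. By strict convexity, one of the two exclusive contracts gives a strictly higher $\Pi$ than N does.

These observations give, in order, the four parts of the next lemma.

**Lemma 3.** *Let $X,X_1,X_2\subseteq I-i$, with $X_1$ and $X_2$ disjoint.*

*(i) $D_i(X,\emptyset)$ has the sign of $\tau_i(X)-\theta_i$.*

*(ii) If $\theta_i\ge0$, then $D_i(X_1,X_2)\le D_i(X_1,\emptyset)$, with strict inequality when $X_2\neq\emptyset$.*

*(iii) If $\theta_i\ge0$, then $D_i(\emptyset,X)\le D_i(X,\emptyset)$.*

*(iv) If $\theta_i\le0$, then N is not a best response to any pure profile.*

We call a set $X\subseteq I$

- *sustainable* if $\theta_i\le\tau_i(X)$ for all $i\in X$, and
- *closed* if $\theta_i\ge\tau_i(X)$ for all $i\notin X$.

Let $s^d(X)$ be the profile in which the members of $X$ are exclusive to platform $d$ and all other providers choose N. We refer to $X$ as its *exclusive set*.

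Suppose that every $\theta_i$ is nonnegative. By Lemma 3(i) and (iii), $s^d(X)$ is an equilibrium if and only if $X$ is sustainable and closed. No other pure profile is an equilibrium. To see this, let both $X_1$ and $X_2$ be nonempty and, by symmetry, let $\Delta\ge0$. A member of $X_2$ that switches to E1 raises the gap to some $\Delta'>\Delta$. This strictly raises $\Pi$, and it reduces the provider's lost audience from $L(-\Delta)\ge1/2$ to $L(\Delta')<1/2$. Together with Lemma 3(iv), this proves:

**Proposition 1.**

*(i) If $\theta_i\ge0$ for all $i$, in particular if $\lambda_i\ge1/2$ for all $i$, then the pure strategy equilibria are exactly the profiles $s^1(X)$ and $s^2(X)$ with $X$ sustainable and closed.*

*(ii) A provider with $\lambda_i\le1/2$ or $r_i=0$ is exclusive in every pure strategy equilibrium.*

With weak and heterogeneous providers, a pure strategy equilibrium need not exist. Take a uniform density and two providers with additive values $a_A>a_B$ and a common $\theta\in(-4a_A/3,\,-4a_B/3)$. By Proposition 1(ii), both would have to be exclusive. When provider $i$ joins the platform of its rival $j$ instead of the other platform, $U_i$ changes by $\frac{a_j}{3t}\big(\frac{4a_i}{3}+\theta\big)$. So A wants to join B, while B wants to avoid A.

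We therefore need a meaning for the possibility of exclusive contracts that applies at all parameter values. Let $\omega=(V,t,(r_i),(\lambda_i))$. We say that exclusivity is *possible* for provider $i$ if E1 or E2 survives the iterated elimination of strictly dominated strategies, and we denote the set of such providers by $\mathcal E(\omega)$. A provider outside $\mathcal E(\omega)$ chooses N with probability one in every pure, mixed, or correlated equilibrium. Our proofs apply whether or not domination by mixed strategies is allowed.

#### 2-2-3. The comparative statics

Fix $I$ and $f$. For parameter vectors that satisfy our assumptions, write $\omega'\succeq\omega$ if

- every marginal value of $V'$ is at least the corresponding marginal value of $V$,
- $t'\le t$, and
- $r_i'\le r_i$ and $\lambda_i'\le\lambda_i$ for every $i$.

In Yoon's model, the first requirement says that $\alpha'\ge\alpha$ and $\beta'\ge\beta$.

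Let $g=G(X-i)$ and $a=G(X+i)-G(X-i)$. With $P'$ denoting the right derivative,
$$\tau_i(X)=\frac{\int_0^aP'\big((g+s)/t\big)\,ds}{\ell\big((g+a)/t\big)}.\tag{3}$$
By Lemma 1, the right side increases in $g$ and $a$ and decreases in $t$. Now $g$ is a sum of marginal values, and
$$a=V(S+i)-V(S)\quad\text{for }S=I\setminus(X+i).\tag{4}$$
Hence $\omega'\succeq\omega$ implies $\tau_i'(X)\ge\tau_i(X)>0$. It also implies $\theta_i'\le\max\{\theta_i,0\}$. So each of the inequalities $\theta_i\le\tau_i(X)$ and $\theta_i<\tau_i(X)$ carries over from $\omega$ to $\omega'$, which gives:

**Lemma 4.** *Let $\omega'\succeq\omega$. A set that is sustainable at $\omega$ is sustainable at $\omega'$. A set that is closed at $\omega'$ is closed at $\omega$.*

Lemma 4 holds the rivals' choices fixed. To account for their reactions, we use the following condition on $(f,V,t)$:
$$\tau_i(X)\le\tau_i(Y)\quad\text{for all }i\text{ and all }X\subseteq Y\subseteq I.\tag{M}$$
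Every submodular $V$ satisfies (M). Indeed, enlarging $X$ weakly raises $g$ and, by (4), weakly raises $a$, so (3) applies. We now assume (M) and proceed in three steps.

(a) *The extreme sets.* The empty set is sustainable, and by (M) so is any union of sustainable sets. Hence there is a largest sustainable set $\overline X$. It is closed, for if $j\notin\overline X$ had $\theta_j<\tau_j(\overline X)$, then $\overline X+j$ would be sustainable.

Likewise, $I$ is closed, and so is any intersection of closed sets. Hence there is a smallest closed set $\underline X$. It is sustainable, for if $i\in\underline X$ had $\theta_i>\tau_i(\underline X)$, then $\underline X-i$ would be closed.

(b) *Every sustainable and closed set $Z$ is contained in $\mathcal E(\omega)$.* This step does not use (M). A provider $j\notin Z$ has $\theta_j\ge\tau_j(Z)>0$. By Lemma 3(i) and (iii), N is a best response for $j$ to $s^1(Z)$.

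For $i\in Z$, E1 is at least as good as N against $s^1(Z)$. So one of E1 and E2 is a best response to $s^1(Z)$, and by symmetry the other is a best response to $s^2(Z)$. Thus every strategy used in $s^1(Z)$ or $s^2(Z)$ is a best response to one of these two profiles. By induction on the rounds of elimination, none of these strategies is ever eliminated.

(c) *The set $Y=\mathcal E(\omega)$ is sustainable.* Suppose that some $i\in Y$ has $\theta_i>\tau_i(Y)$, so that $\theta_i>0$. Every surviving profile of the other providers has $X_1,X_2\subseteq Y$. By (M) and Lemma 3(i) and (ii),
$$D_i(X_1,X_2)\le D_i(X_1,\emptyset)<0\quad\text{and}\quad D_i(X_2,X_1)\le D_i(X_2,\emptyset)<0 .$$
So N is the unique best response to every surviving profile. It therefore survives, and it strictly dominates E1 and E2 in the surviving game. This contradicts $i\in Y$.

Steps (a) and (b) give $\overline X\subseteq\mathcal E(\omega)$, and step (c) gives the reverse inclusion. By Lemma 4, both $\overline X$ and $\underline X$ weakly expand when we pass from $\omega$ to $\omega'$. Combining this with Proposition 1, we obtain our main result.

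**Theorem 1.** *Let $f$ be admissible and let $\omega'\succeq\omega$. Suppose that (M) holds at $\omega$ and at $\omega'$, as it does whenever $V$ and $V'$ are submodular.*

*(i) The set $\mathcal E(\omega)$ is the largest sustainable set.*

*(ii) $\mathcal E(\omega)\subseteq\mathcal E(\omega')$. That is, the set of providers for which exclusivity is possible weakly expands when marginal content values rise, when horizontal differentiation falls, and when the advertising rate or the bargaining weight of any provider falls.*

*(iii) Suppose also that all bargaining weights are at least $1/2$ at $\omega$ and at $\omega'$. Then pure strategy equilibria exist, and their exclusive sets have a smallest and a largest member. The largest is $\mathcal E$, and both weakly expand from $\omega$ to $\omega'$.*

When one more provider becomes exclusive to the leading platform, the others are affected in three ways. A further widening of the quality gap becomes more profitable, because $\Pi$ is convex. The trailing platform has fewer viewers, so leaving it costs less advertising revenue. Finally, under submodularity, the content that remains on the trailing platform matters more to it. For a provider with $\theta_i\ge0$, all three effects favor exclusivity, so the reactions of rivals reinforce the initial change.

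### 2-3. Complementary content

With complements, the third effect is reversed and may outweigh the other two. The next theorem, proved in Appendix B, shows that (M) is exactly the condition required.

**Theorem 2.**

*(i) Fix an admissible $f$, and $V$ and $t$ satisfying (1). Then (M) holds if and only if $\mathcal E(V,t,r,\lambda)\subseteq\mathcal E(V,t,r,\lambda')$ for all vectors $r$ of advertising rates and all vectors $\lambda'\le\lambda$ of bargaining weights.*

*(ii) A valuation $V$ satisfies (M) for every admissible $f$ and every $t$ allowed by (1) if and only if $V$ is submodular.*

*(iii) With the uniform density, $V$ satisfies (M) for every $t$ allowed by (1) if and only if $G^2$ is supermodular.*

The failure of monotonicity is not peculiar to iterated dominance. Whenever (M) fails, the proof also gives an example in which the exclusive set of the pure strategy equilibria is unique before and after a fall in bargaining weights, and loses a member.

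In Yoon's model, the condition in (iii) reads $\alpha(\alpha+2\beta)\ge\beta^2$. This inequality appears in Yoon (2025) as a sufficient condition for the hypothesis of Proposition 1 there.

Two aggregate conclusions hold however strong the complementarities are. We call the providers *identical* if $V(S)$ depends only on $|S|$ and they have a common $r$ and a common $\lambda$. The proof is again in Appendix B.

**Theorem 3.** *Let $f$ be admissible and let $\omega'\succeq\omega$. Condition (M) is not assumed.*

*(i) Suppose that the providers are identical at $\omega$ and at $\omega'$. Then pure strategy equilibria exist. The smallest and the largest number of exclusive providers among these equilibria are both weakly higher at $\omega'$.*

*(ii) Suppose that all bargaining weights are at least $1/2$ at $\omega$ and at $\omega'$. If there is a pure strategy equilibrium with all providers exclusive at $\omega$, there is one at $\omega'$. If it is an equilibrium for all providers to choose N at $\omega'$, the same is true at $\omega$.*

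To recover Yoon's result, note that the uniform density gives
$$\tau_i(X)=\frac{2\,[G(X+i)^2-G(X-i)^2]}{3\,[3t-G(X+i)]}.\tag{5}$$
With two identical providers, the thresholds against a non-exclusive rival and against an exclusive rival are
$$\frac{2\beta^2}{3(3t-\beta)}\quad\text{and}\quad\frac{2\alpha(\alpha+2\beta)}{3(3t-\alpha-\beta)} .$$
Setting $(2-1/\lambda)r$ equal to these thresholds gives Yoon's cut-offs $\bar\lambda$ and $\hat\lambda$.

The comparison also reveals a small correction. Yoon states that $\bar\lambda<\hat\lambda$ whenever both cut-offs are defined. However, $t=r=\beta=1$ and $\alpha=1/10$ give $\hat\lambda=95/183<3/5=\bar\lambda$. For $\lambda$ between these values, exactly one provider is exclusive in every pure strategy equilibrium, contrary to Proposition 1(iv) of that paper. The monotonicity of the two cut-offs, on which Yoon's Theorem 1 rests, is not affected.

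We can also vary the degree of upstream competition. Divide a catalog of value $W<t\bar\delta$ and advertising rate $r_0$ equally among $n$ providers, so that $V(S)=W|S|/n$ and $r_i=r_0/n$. Let them have a common weight $\lambda\ge1/2$. By Proposition 1, full exclusivity and full non-exclusivity are equilibria if and only if, respectively,
$$\Big(2-\frac1\lambda\Big)r_0\le\frac{n[\Pi(W)-\Pi(W-W/n)]}{L(W)}\quad\text{and}\quad\Big(2-\frac1\lambda\Big)r_0\ge\frac{n[\Pi(W/n)-\Pi(0)]}{L(W/n)} .$$
By Lemma 1, the first bound increases in $n$ and the second decreases in $n$. Therefore:

**Corollary 1.** *Divide an additive catalog and its advertising revenue equally among $n$ providers with a common $\lambda\ge1/2$. As $n$ grows, the parameter region in which full exclusivity is an equilibrium expands, and so does the region in which full non-exclusivity is an equilibrium.*

In this setting, more upstream competition makes the outcome depend more on coordination among the providers.

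## 3. Multi-homing and platform advertising

### 3-1. Multi-homing consumers

Now let every consumer subscribe to one platform or to both. A consumer with both subscriptions has access to all premium content and bears both transport costs. Her utility is $v+b+V(I)-t-p_1-p_2$, where $b$ is the value of a second basic package. A provider earns advertising revenue once for each consumer it reaches. We assume
$$\frac{3t}{2}<b\quad\text{and}\quad b+V(I)<t\Big(1+\frac1{f(1)}\Big).\tag{6}$$
The first inequality ensures that some consumers multi-home, and the second that not all do. The second is no restriction when $f(1)=0$.

Appendix C shows that the pricing game then has a unique pure strategy equilibrium. Platform $d$ has $Q(G(X_d))<1$ subscribers and earns $\varphi(G(X_d))$. Here $\varphi'=Q>0$, and $Q(g)$ is an increasing function of $(b+g)/t$. Thus each platform prices only what it adds to its rival, which is the incremental pricing principle of Anderson *et al.* (2017).

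Lemma 2 still applies. With $g=G(X_1)$ and $a=G(X_1+i)-G(X_1)$, it gives
$$D_i(X_1,X_2)=\int_0^aQ(g+s)\,ds-\theta_i[1-Q(g+a)],\tag{7}$$
which does not depend on $X_2$. With $g$ and $a$ as in (3), we accordingly redefine the threshold as
$$\tau_i(X)=\frac{\int_0^aQ(g+s)\,ds}{1-Q(g+a)}>0 .$$
This expression increases in $g$, $a$, and $b$ and decreases in $t$. Hence Lemma 4 holds, also when $b$ rises, and every submodular $V$ satisfies (M).

Lemma 3(i) holds by definition, and the weak inequality in Lemma 3(ii) holds as an equality. If $V$ is submodular and $\theta_i\ge0$, then (7) is nondecreasing in $X_1$. So $D_i(\emptyset,X)=D_i(\emptyset,\emptyset)\le D_i(X,\emptyset)$, which is Lemma 3(iii). Steps (a)–(c) use only these facts and the symmetry of the platforms. So does the verification that $s^d(X)$ is an equilibrium when $X$ is sustainable and closed and every $\theta_i$ is nonnegative. We conclude:

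**Theorem 4.** *Let consumers be free to multi-home, and let $f$ be admissible. Let $\omega'\succeq\omega$ and $b'\ge b$, with submodular valuations and with (6) holding at both parameter vectors. Then $\mathcal E$ is the largest sustainable set, and it weakly expands from $(\omega,b)$ to $(\omega',b')$. If all bargaining weights are at least $1/2$, then $s^1(\mathcal E)$ and $s^2(\mathcal E)$ are equilibria.*

### 3-2. Advertising revenue of the platforms

Return to single-homing. Suppose that a platform carrying the content of $S$ earns advertising revenue $\rho(S)\ge0$ per subscriber, where $\rho$ is nondecreasing. This revenue counts toward the platform's gain in (2). The platform may set any charge that leaves it a nonnegative margin $\tilde p=p+\rho(S)$.

Its subscribers then obtain $v+V(S)+\rho(S)-\tilde p$ before transport costs, and it earns $\tilde p$ from each of them. This is the familiar pass-through of advertising revenue to subscribers (see Peitz and Valletti, 2008). In terms of margins, the game is that of Section 2 with the valuation $\tilde V=V+\rho-\rho(\emptyset)$. Hence:

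**Corollary 2.** *With platform advertising, the results of Section 2 hold with $\tilde V$ in place of $V$, including in assumption (1). In particular, if $\tilde V$ is submodular and satisfies (1) before and after the change, a rise in the increments $\rho(S+i)-\rho(S)$ weakly expands $\mathcal E$.*

The effect of advertising therefore depends on who collects it. Under these assumptions, the revenue generated by premium content discourages exclusivity when it goes to the provider and encourages exclusivity when it goes to the platform.

## 4. Two integrated firms

Consider two identical providers, single-homing consumers, and an admissible density, with $\beta=V(I)-V(\{i\})$. As in Section 3 of Yoon (2025), each provider is integrated with one platform. Each firm either withholds its content (E) or licenses it to the other firm (N). A seller has bargaining weight $\lambda$ and withholds its content if the negotiation fails.

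At (E,E), each firm earns $\Pi(0)/2+r/2$. At (N,N), the two fees are equal, so each firm earns $r/2$ more than at (E,E). At (N,E), the joint profit exceeds that at (E,E) by
$$H=\Pi(\beta)-\Pi(0)+r[1-L(\beta)]>0 .$$
The seller receives $\lambda H$ of this gain and the buyer receives $(1-\lambda)H$.

It follows that (E,E) is never an equilibrium, and that (N,E) and (E,N) are equilibria if and only if $(1-\lambda)H\ge r/2$. This inequality always holds when $r=0$. When $r>0$, it reads
$$(1-\lambda)\Big[\frac1r\int_0^\beta P'(s/t)\,ds+1-\ell(\beta/t)\Big]\ge\frac12 .$$
Applying Lemma 1 to the left side extends Yoon's Theorem 4 beyond the uniform density.

**Proposition 2.** *Consider two identical integrated firms and an admissible density. If a pure strategy equilibrium with exclusive content exists, then one still exists after $\beta$ rises or $t$, $r$, or $\lambda$ falls, as long as (1) holds.*

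## 5. Conclusion

In a covered market with two symmetric, active platforms and an admissible density, Yoon's comparative statics extend to any number of heterogeneous providers when content values are submodular. They then hold for each provider separately. Submodularity cannot be weakened if the result is to hold for all admissible densities and transport costs, but it is not needed for counting the exclusive contracts of identical providers.

Several questions remain. We have not characterized how providers with less than half of the bargaining power divide themselves between the platforms, nor have we treated partial vertical integration. Theorem 4 does not cover parameters at which the contracts determine whether anyone multi-homes. Finally, Lemma 2 uses the fact that a provider has only one platform to turn to after a failed negotiation, so markets with three or more platforms call for a different argument.

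## Appendix A: The downstream equilibrium with single-homing

We prove Lemma 1. Throughout, a prime denotes the right derivative.

(1) *A change of variables.* For $w\in(-1,1)$, let
$$x(w)=F^{-1}\Big(\frac{1+w}{2}\Big),\qquad\psi(w)=\sqrt{f(x(w))}.$$
Then $x'=1/(2\psi^2)$, and $\psi$ is positive, even, and locally Lipschitz. With $h=f^{-1/2}$, we have $\psi=1/h(x(w))$ and hence $\psi'(w)=-h'(x(w))/2$. This is nonincreasing, so $\psi$ is concave.

Since $\psi$ is concave and even, $w\psi'\le0$. Since $\psi$ is concave and positive, its supporting line at $w$ is nonnegative at $-1$. That is,
$$\psi-(1+w)\psi'\ge0.\tag{A1}$$

(2) *The equilibrium.* Given $p_2$, platform 1 obtains the share $(1+w)/2$ by charging $p_1=p_2+\Delta-t(2x(w)-1)$. We extend this to $w=\pm1$ by continuity. Prices outside the resulting range do no better than its endpoints. The derivative of the platform's profit with respect to $w$ is
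$$\tfrac12[p_2+\Delta-t\,m(w)],\qquad\text{where }\ m(w)=2x(w)-1+\frac{1+w}{\psi^2}.$$
By (A1), $m'=2[\psi-(1+w)\psi']/\psi^3\ge0$. So the profit is concave in $w$, and the first-order condition is sufficient. The same holds for platform 2.

In an equilibrium with two positive shares, both prices are positive, since a platform charging zero would gain from a small increase. The first-order conditions are then also necessary. They read
$$p_1=\frac{t(1+w)}{\psi^2},\qquad p_2=\frac{t(1-w)}{\psi^2}.$$
These prices produce the share $(1+w)/2$ if and only if
$$\frac\Delta t=\delta(w)\equiv2x(w)-1+\frac{2w}{\psi^2}.$$
The function $\delta$ is odd and continuous, has $\delta'=(3\psi-4w\psi')/\psi^3>0$, and tends to $\bar\delta$ as $w\to1$. So there is exactly one equilibrium with two positive shares.

Suppose that platform 2 had no subscribers in some equilibrium. Optimality for platform 1 requires $p_1=p_2+\Delta-t$. Then $p_2=0$, since otherwise platform 2 would gain from a small price cut. But as $w\to1$, the derivative of platform 1's profit tends to $(\Delta-t\bar\delta)/2<0$, so platform 1 would raise its price. The case in which platform 1 has no subscribers is symmetric.

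The equilibrium is thus unique, and
$$\ell(\delta(w))=\frac{1-w}{2},\qquad P(\delta(w))=\frac{1+w^2}{\psi(w)^2}.$$
This proves all the claims of the lemma except the strict convexity of $P$.

(3) *Convexity.* For $w\in[0,1)$, let $k(w)=-\psi'(w)/\psi(w)\ge0$. Dividing the right derivative of $(1+w^2)/\psi^2$ by $\delta'$ gives
$$P'(\delta(w))=\sigma(w,k(w)),\qquad\text{where }\ \sigma(w,k)=\frac{2w+2(1+w^2)k}{3+4wk}.\tag{A2}$$
The function $\sigma$ is nonnegative, and $\partial\sigma/\partial k=(6-2w^2)/(3+4wk)^2>0$.

Fix $0\le w_1<w_2<1$, and consider the line that meets $\psi$ at $w_1$ and $w_2$. It is nonincreasing, and it lies weakly above $\psi>0$ on $(w_2,1)$. So it can be written as $\kappa(1-cw)$ with $\kappa>0$ and $0\le c\le1$. Concavity gives $\psi'(w_1)\ge-\kappa c\ge\psi'(w_2)$, that is,
$$k(w_1)\le\frac{c}{1-cw_1}\quad\text{and}\quad k(w_2)\ge\frac{c}{1-cw_2}.$$
Substitution shows that
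$$\sigma\Big(w,\frac{c}{1-cw}\Big)=\frac{2(w+c)}{3+cw},$$
and the derivative of this expression in $w$ is $(6-2c^2)/(3+cw)^2>0$. Therefore
$$P'(\delta(w_1))\le\frac{2(w_1+c)}{3+cw_1}<\frac{2(w_2+c)}{3+cw_2}\le P'(\delta(w_2)).$$
So the continuous function $P$ has a nonnegative and strictly increasing right derivative on $[0,\bar\delta)$. Being even, it is strictly convex on $(-\bar\delta,\bar\delta)$. ∎

## Appendix B: The analysis of complementary content

**Proof of Theorem 2.**

(i) Sufficiency is Theorem 1(ii). Suppose that (M) fails. Then there are a provider $i$ and sets $X\subseteq Y\subseteq I-i$ with $\tau_i(X)>\tau_i(Y)$. We may take $X$ to maximize $\tau_i$ over the subsets of $Y$.

If $\theta_i=\tau_i(X)$, then
$$D_i(X_1,X_2)<0\quad\text{for all disjoint }X_1,X_2\text{ with }X_1\cup X_2=Y.\tag{B1}$$
Indeed, when $X_2=\emptyset$ this follows from $\tau_i(Y)<\theta_i$. Otherwise, Lemma 3(i) and (ii) give $D_i(X_1,X_2)<D_i(X_1,\emptyset)\le0$. These finitely many strict inequalities persist for a slightly smaller $\theta_i$. So we can set $\lambda_i=\lambda_i'=1$ and choose $r_i=\theta_i\in(\tau_i(Y),\tau_i(X))$ such that (B1) holds.

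Give every $j\ne i$ the same advertising rate
$$\bar r>\frac{\Pi(V(I))-\Pi(0)}{L(V(I))}.$$
All gaps lie in $[-V(I),V(I)]$. So a change of strategy moves $\Pi$ by at most $\Pi(V(I))-\Pi(0)$, while an exclusive contract loses an audience of at least $L(V(I))$. It follows that $\bar r$ exceeds every threshold. It also follows that N is strictly dominant for $j$ when $\lambda_j=1$, since then $\theta_j=\bar r$. Similarly, N is strictly dominated when $\lambda_j=1/3$, since then $\theta_j=-\bar r$.

Let $\lambda$ equal $1/3$ on $X$ and 1 elsewhere. Let $\lambda'$ equal $1/3$ on $Y$ and 1 elsewhere, so that $\lambda'\le\lambda$. Under $\lambda$, the set $X+i$ is sustainable and closed, so $i\in\mathcal E$ by step (b) of Section 2-2-3. Under $\lambda'$, one round of elimination leaves only exclusive strategies to the members of $Y$ and only N to the other rivals of $i$. By (B1), N then strictly dominates E1 and E2 for $i$. Hence $i\notin\mathcal E$.

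For the example mentioned after the theorem, replace $1/3$ by $1/2$. By Proposition 1, the only equilibrium exclusive set is then $X+i$ under $\lambda$ and $Y$ under $\lambda'$.

(ii) Sufficiency was shown in Section 2-2-3. For necessity, take the triangular density $f(x)=4\min\{x,1-x\}$. It is admissible, and (1) holds for every $t$. For $w\ge0$ we have $\psi(w)=\sqrt2\,(1-w)^{1/4}$. So $k(0)=1/4$, and (A2) shows that $P'(\delta)\to1/6$ as $\delta\downarrow0$. Since $\ell(0)=1/2$, equations (3) and (4) give
$$\lim_{t\to\infty}\tau_i(X)=\frac{V(S+i)-V(S)}{3},\qquad S=I\setminus(X+i).$$
If (M) holds for every $t$, this limit is nondecreasing in $X$ and hence nonincreasing in $S$. Thus $V$ is submodular.

(iii) If $G^2$ is supermodular, the numerator of (5) is nondecreasing in $X$. The denominator is positive and nonincreasing in $X$, so (M) holds. Conversely, (5) gives
$$\lim_{t\to\infty}t\,\tau_i(X)=\tfrac29[G(X+i)^2-G(X-i)^2].$$
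If (M) holds for all large $t$, this limit is nondecreasing in $X$, so $G^2$ is supermodular. ∎

**Proof of Theorem 3.**

(i) With identical providers, $\tau_i(X)$ depends only on $k=|X+i|$. Denote it by $T_k$. A set of size $k$ is sustainable if and only if $k=0$ or $\theta\le T_k$. It is closed if and only if $k=n$ or $\theta\ge T_{k+1}$.

Let $\overline k$ be the largest size of a sustainable set and $\underline k$ the smallest size of a closed set. By Lemma 4, both are weakly higher at $\omega'$. It remains to show that they are the largest and the smallest equilibrium numbers of exclusive providers.

Suppose that $\theta\ge0$. If $\overline k<n$, maximality gives $\theta>T_{\overline k+1}$, so sets of size $\overline k$ are closed. If $\underline k>0$, minimality gives $\theta<T_{\underline k}$, so sets of size $\underline k$ are sustainable. The cases $\overline k=n$ and $\underline k=0$ are immediate. By Proposition 1(i), both sizes occur in equilibrium, and every equilibrium size lies between them.

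Suppose that $\theta<0$. Then $\underline k=\overline k=n$, and by Proposition 1(ii) all providers are exclusive in any pure strategy equilibrium. Existence follows from the standard argument for symmetric games with two strategies. Let $j\in\{1,\dots,n\}$ be the largest number such that a provider weakly prefers E1 to E2 when $j-1$ rivals choose E1 and the rest choose E2. Set $j=0$ if there is no such number. When $j$ providers choose E1 and the rest choose E2, nobody gains by changing platforms. By Lemma 3(iv), nobody gains by choosing N either.

(ii) By Proposition 1(i), full exclusivity is an equilibrium if and only if $I$ is sustainable. Full non-exclusivity is an equilibrium if and only if $\emptyset$ is closed. The claim now follows from Lemma 4. ∎

## Appendix C: The downstream equilibrium with multi-homing

Let $g_d=G(X_d)$ and $y_d=(b+g_d-p_d)/t$. Consumer $x$ prefers both platforms to platform 2 alone when $x<y_1$. She prefers platform 1 alone to platform 2 alone when $x<(1+y_1-y_2)/2$. So platform 1 serves the consumers to the left of
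$$z_1=\max\{y_1,\ (1+y_1-y_2)/2\}.$$
Define $z_2$ symmetrically, measuring distance from the right end.

Given $p_2$, platform 1 in effect chooses $z\in[0,1]$ and earns $p_1(z)F(z)$, where
$$p_1(z)=b+g_1-t\min\{z,\ 2z-1+y_2\}.$$
On $(0,1/2]$, we have $p_1(z)\ge b-tz>0$ and $p_1'(z)\ge-2t$. We also have $F(z)\le zf(z)$, because $f$ is nondecreasing there. So the right derivative of the profit is at least $f(z)(b-3tz)$, which is positive by (6). Every best response therefore has $z>1/2$, and the same holds for platform 2.

If $y_1+y_2\le1$, then $z_1+z_2=1$. So an equilibrium must have $y_1+y_2>1$, and hence $y_d=z_d>1/2$ for both platforms.

Whenever $y_2>1/2$, we have $p_1(z)=b+g_1-tz$ on $[1/2,1]$. The best response of platform 1 then attains $\varphi(g_1)$, where
$$\varphi(g)=\max_{1/2\le z\le1}(b+g-tz)F(z).$$
The derivative of the maximand is $f(z)[b+g-t\,e(z)]$, where $e(z)=z+F(z)/f(z)$. On $[1/2,1)$, the function $e$ is continuous and strictly increasing, with $e(1/2)\le1$ and limit $1+1/f(1)$ at 1. By (6), for $0\le g\le V(I)$ the unique maximizer is
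$$z(g)=e^{-1}\Big(\frac{b+g}{t}\Big)\in(1/2,1),$$
and the corresponding price $tF(z(g))/f(z(g))$ is positive.

It follows that $y_d=z(g_d)$ for $d=1,2$ is an equilibrium and that there is no other in pure strategies. The audience $Q(g)=F(z(g))$ lies in $(1/2,1)$ and is a continuous increasing function of $(b+g)/t$. Finally, $\varphi'=Q$ by the envelope theorem. ∎
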